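# A Sharp Tractability Threshold for Symmetric Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting methods for symmetric nonnegative matrix factorization (NMF) are only guaranteed to reach critical points, yet they often fit dense random data exactly. We ask when a global solution can be guaranteed. We describe a positive semidefinite matrix by two numbers computed from its row-sum normalization: $\kappa$ compares its mean with its fluctuation, and $K$ bounds the spectrum of the fluctuation. We prove that the complexity of the problem changes at $\kappa=\sqrt{2\ln K}$, up to an additive constant independent of the size and the rank. Above this threshold, every matrix of rank $r$ has an exact symmetric NMF with $r$ columns, and a randomized polynomial-time algorithm finds one. Below it, the problem is NP-hard even to approximate, and the exact problem remains NP-hard when symmetry is dropped. For random $n\times r$ factors, the same threshold with $K=n/r$ decides whether an exact fit must be correlated with the planted factor.

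**Index Terms:** symmetric nonnegative matrix factorization, global optimality, completely positive matrices, NP-hardness, identifiability.

## 1 Introduction

Nonnegative matrix factorization (NMF) fits a matrix $X$ by a product of two entrywise nonnegative matrices with $r$ columns:
$$\min_{U\ge0,\,V\ge0}\ \tfrac12\|X-UV^T\|_F^2. \tag{1}$$
When $X\in\mathbb R^{n\times n}$ records pairwise similarities, one asks for equal factors. This gives symmetric NMF:
$$\min_{U\in\mathbb R^{n\times r},\,U\ge0}\ \tfrac12\|X-UU^T\|_F^2. \tag{2}$$
Li, Zhu, Li and Liu [1] connected the two problems through the split formulation
$$\min_{U\ge0,\,V\ge0}\ \tfrac12\|X-UV^T\|_F^2+\tfrac\lambda2\|U-V\|_F^2. \tag{3}$$
They proved that, for a large finite $\lambda$, alternating algorithms for (3) converge to a critical point of (2). They also reported a phenomenon that this theory does not cover. For $X=U^\star U^{\star T}$ with a dense random $U^\star$, the objective fell to nearly zero, although the problem is NP-hard.

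This raises two questions. For which dense matrices can (2) and (3) be solved globally in polynomial time? And does an exact fit mean that $U^\star$ has been recovered?

### 1.1 Main Contributions

We work with a class $\mathcal X(\kappa,K)$ of positive semidefinite (PSD) matrices, defined in Section 2.2. Membership can be checked from the row sums and one eigenvalue. For a random factor, $\kappa$ is the ratio of the mean of an entry to its standard deviation, and $K$ is of order $n/r$. Below, $C$ is an absolute constant.

- If $\kappa\ge\sqrt{2\ln K}+C$, every $X\in\mathcal X(\kappa,K)$ has an exact symmetric NMF with $\operatorname{rank}(X)$ columns. We compute it with at most one strongly convex program per column. The rank is unrestricted, and no sparsity or separability is assumed.
- If $\kappa\le\sqrt{2\ln K}-C$, it is NP-hard to decide whether such a factorization exists. The hardness holds for (1), (2) and (3), and for (2) it holds with a constant approximation gap. Thus splitting does not move the threshold.
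- For random factors with $n/r\to\alpha$, recovery changes at $\kappa=\sqrt{2\ln\alpha}\pm C$. Above this value, our algorithm returns an exact fit that is asymptotically uncorrelated with $U^\star$. Below it, every exact fit is correlated with $U^\star$.

### 1.2 Related Work

Exact NMF and membership in the completely positive cone are NP-hard [2], [3]. Problems (1) and (2) are NP-hard already for $r=2$ [4]. Polynomial-time algorithms are known for exact NMF of fixed rank and for separable data [5], [6]. Recent extensions of the splitting approach give convergence to stationary points [7].

The closest earlier sufficient condition that we know is due to So and Xu [8]. In our notation, it gives a symmetric NMF with $r=\operatorname{rank}(X)$ columns when $\kappa\ge\sqrt{r-1}$. A random rotation and a union bound lower this to about $\sqrt{2\ln(nr)}$. Both conditions grow with the dimension, so neither covers random factors with a fixed entry distribution. Rotating a spectral factor toward the orthant is also a successful heuristic [9], [10], [11]. In particular, Lu et al. [11] observed that such a rotation often exists for dense data.

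Our algorithm constructs an orthonormal basis that has small inner products with given vectors. For a single vector this is a classical theme of discrepancy theory [12], [13], and the idea of projecting a Gaussian vector onto the constraints comes from Rothvoss [14]. Bounded orthonormal systems in spaces of polynomials were built in [15], and complete bases in [16], [17]. To match our hardness result, we need an algorithm for arbitrary vectors that also attains the optimal leading constant.

A single column of an exact factor solves a negative perceptron problem, whose capacity for Gaussian data has the same exponent $\kappa^2/2$ [18]. Here we need $r$ mutually orthogonal solutions, for worst-case data. The jump from "always solvable" to NP-hard is analogous to the one for satisfiability with bounded occurrences [19].

## 2 Transforming Symmetric NMF to the Choice of a Basis

### 2.1 Notations

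We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf 1$ for the all-ones vector, and $e_l$ for the standard basis vectors. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. The standard normal distribution function is $\Phi$, and $\Phi(-u)\ge(2\pi)^{-1/2}e^{-(u+1)^2/2}$ for $u\ge0$.

We use standard Gaussian concentration [20]. If $F$ is a 1-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}F\le1$ and $\Pr(F\le\mathbb EF-u)\le e^{-u^2/2}$. If $F$ is also odd, its median is zero, and the isoperimetric inequality gives
$$\Pr(|F|>u)\le2\Phi(-u)\le e^{-u^2/2}. \tag{4}$$

### 2.2 The Threshold

Let $X$ be PSD with positive row sums. Put
$$\mu=\frac{X\mathbf 1}{\sqrt{\mathbf 1^TX\mathbf 1}},\qquad N_{ij}=\frac{X_{ij}}{\mu_i\mu_j}-1.$$
Thus $\mu\mu^T$ is the symmetric rank-one matrix with the same row sums as $X$, and $N$ is the relative fluctuation around it.

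**Definition 1.** For $\kappa,K\ge1$, the class $\mathcal X(\kappa,K)$ consists of all such matrices, of any size and rank, with
$$\max_iN_{ii}\le\kappa^{-2}\qquad\text{and}\qquad\|N\|\le K\kappa^{-2}.$$

The definition has a geometric form. Write $X=YY^T$, where $Y$ has $r=\operatorname{rank}(X)$ columns, and let $b_0=Y^T\mathbf 1/\|Y^T\mathbf 1\|$. Then $Yb_0=\mu$, so the rows of $Y$ are
$$y_i=\frac{\mu_i}{\kappa}(\kappa b_0+z_i),\qquad z_i\perp b_0. \tag{5}$$
Since $N_{ij}=\langle z_i,z_j\rangle/\kappa^2$, Definition 1 says exactly that
$$\|z_i\|\le1\ \text{ for all }i,\qquad\sum_iz_iz_i^T\preceq KI. \tag{6}$$
The exact solutions of (2) are the nonnegative matrices $YQ$ with $Q$ orthogonal.

For intuition, take a typical column of $Q$, of the form $(b_0+g)/\sqrt r$ with $g$ Gaussian in $b_0^\perp$. It violates a given constraint with probability about $e^{-\kappa^2/2}$, and there are about $K$ constraints per dimension. One may hope to repair the violations when $Ke^{-\kappa^2/2}$ is small. Our main result shows that this count locates the worst-case threshold.

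**Theorem 1.** *There is an absolute constant $C$ such that the following hold for all $\kappa,K\ge1$.*

*(a) Suppose $\kappa\ge\sqrt{2\ln K}+C$. Every $X\in\mathcal X(\kappa,K)$ of rank $r$ equals $UU^T$ for some nonnegative $U\in\mathbb R^{n\times r}$. A randomized algorithm finds such a $U$ in polynomial time with probability at least $1/2$.*

*(b) Suppose $\kappa\le\sqrt{2\ln K}-C$. There is $\epsilon_0=\epsilon_0(\kappa,K)>0$ such that, given a rational $X\in\mathcal X(\kappa,K)$ of rank $r$, it is NP-hard to distinguish between the following cases.*

- *Yes: $X=UU^T$ for some nonnegative $U\in\mathbb R^{n\times r}$.*
- *No: $X\ne UV^T$ for all nonnegative $U,V\in\mathbb R^{n\times r}$. Moreover, every nonnegative $U$, with any number of columns, satisfies $\|X-UU^T\|_F\ge\epsilon_0\|X-\mu\mu^T\|_F$.*

Exact factors may be irrational, so running time in (a) refers to the real-number model with elementary functions and Gaussian samples. Part (b) uses an ordinary deterministic reduction. We prove (a) in Section 3 and (b) in Section 5.

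### 2.3 A Flat Basis Gives a Nonnegative Factor

If $r=1$, then $U=\mu$ is a solution. From now on let $d=r-1\ge1$. The next lemma lets the columns share the mean direction $b_0$ unequally, so that only a sum of squares has to be controlled.

**Lemma 1.** *Let $b_1,\dots,b_d$ be an orthonormal basis of $b_0^\perp$, and let $\tau_j=\max_i|\langle z_i,b_j\rangle|$. Suppose $\|\tau\|\le\kappa-2$. Put $w_0=1/\kappa$, $w_j=\sqrt{1-\kappa^{-2}}\,\tau_j/\|\tau\|$ and $\bar b=\sum_{j\ge1}w_jb_j$. Then*
$$q_0=w_0b_0-\bar b,\qquad q_j=w_jb_0+b_j-\frac{w_j}{1+w_0}\bar b\quad(1\le j\le d) \tag{7}$$
*are the columns of an orthogonal matrix $Q$ with $YQ\ge0$.*

*Proof.* We have $\tau\ne0$ because $Y$ has full column rank. Orthonormality follows by expanding the inner products and using $\langle b_j,\bar b\rangle=w_j$ and $\|\bar b\|^2=1-w_0^2$. Since $|\langle z_i,\bar b\rangle|\le1$,
$$\langle\kappa b_0+z_i,q_0\rangle\ge0,\qquad\langle\kappa b_0+z_i,q_j\rangle\ge(\kappa-1)w_j-\tau_j.$$
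The last expression is nonnegative because $(\kappa-1)\sqrt{1-\kappa^{-2}}\ge\kappa-2\ge\|\tau\|$. Now use (5). ∎

## 3 A Polynomial-Time Algorithm for Symmetric NMF

We choose the basis one vector at a time. The difficulty is that the last vectors are nearly determined by the earlier ones. Each new vector must therefore have small inner products with all the $z_i$ and also remove, on average, a fair share of the length of each $z_i$.

### 3.1 Computing One Column

For $t>0$, define the barrier
$$\psi(y)=\frac{s^3}{1-s},\qquad s=\max(|y|-t,0),$$
for $|y|<t+1$, and set $\psi(y)=+\infty$ otherwise. It is even, convex and $C^2$ on its domain. From $\psi=\sum_{l\ge3}s^l=(1-s)^{-1}-1-s-s^2$ we get
$$y\psi'(y)\ge3\psi(y),\qquad\psi''(y)\le2(3+\psi(y))^3\,\mathbb 1\{|y|>t\}. \tag{8}$$
Given $z_1,\dots,z_n$ and $g$ in $\mathbb R^k$, let
$$x(g)=\arg\min_xH_g(x),\qquad H_g(x)=\tfrac12\|x-g\|^2+\sum_i\psi(\langle z_i,x\rangle). \tag{9}$$
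By construction, $|\langle z_i,x(g)\rangle|<t+1$ for every $i$.

**Lemma 2.** *Suppose that (6) holds and that $\eta=92Ke^{-t^2/2}$ satisfies $k^{-1/2}\le\eta<1$. Let $g$ be standard Gaussian and $x=x(g)$. Then, for every $v\in\mathbb R^k$,*
$$\mathbb E\frac{\langle v,x\rangle^2}{\|x\|^2}\ge\frac{(1-\eta)^2}{k+2}\|v\|^2,\qquad\Pr\big(\|x\|<(1-2\eta)\sqrt k\big)\le e^{-(\eta\sqrt k-1)^2/2}.$$

*Proof.* Write $a_i=\langle z_i,x\rangle$. The optimality condition is $x+\sum_i\psi'(a_i)z_i=g$. Hence $x(g)$ is odd, vanishes only at $g=0$, and is $C^1$ with Jacobian
$$Dx=\Big(I+\sum_i\psi''(a_i)z_iz_i^T\Big)^{-1}\succeq I-\sum_i\psi''(a_i)z_iz_i^T. \tag{10}$$
In particular, $x(g)$ is 1-Lipschitz and $\|x\|\le\|g\|$.

We next bound $\mathbb E\psi''(a_i)$ for a fixed $i$. Let $x^\circ$ minimize $H_g$ over $z_i^\perp$, and put $\Delta(g)=H_g(x^\circ)-H_g(x)$. Both minimum values are Moreau envelopes, with gradients $g-x^\circ$ and $g-x$. Therefore $\nabla\Delta=x-x^\circ$.

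Since $\nabla H_g(x)=0$, the number $\Delta$ is the sum of the Bregman divergences of the terms of $H_g$, all of which are nonnegative. Keeping the quadratic term and the $i$-th barrier, and using (8), we obtain
$$\Delta\ge\tfrac12\|x-x^\circ\|^2+a_i\psi'(a_i)-\psi(a_i)\ge\tfrac12a_i^2+2\psi(a_i). \tag{11}$$
The first inequality gives $\|\nabla\Delta\|\le\sqrt{2\Delta}$, so $\sqrt{2\Delta}$ is 1-Lipschitz. It is even, and it vanishes wherever the continuous odd function $a_i$ vanishes. Hence $\operatorname{sign}(a_i)\sqrt{2\Delta}$ is odd and 1-Lipschitz.

By (4), the variable $W=\Delta-t^2/2$ satisfies $\Pr(W>u)\le e^{-t^2/2}e^{-u}$ for $u\ge0$. If $|a_i|>t$, then (11) gives $W>2\psi(a_i)$. So (8) yields
$$\mathbb E\psi''(a_i)\le e^{-t^2/2}\int_0^\infty2(3+u/2)^3e^{-u}\,du\le92e^{-t^2/2}.$$

Gaussian integration by parts, (10) and (6) now give $\mathbb E[xg^T]=\mathbb E\,Dx\succeq(1-\eta)I$. By Cauchy–Schwarz,
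$$(1-\eta)^2\|v\|^4\le\mathbb E\frac{\langle v,x\rangle^2}{\|x\|^2}\cdot\mathbb E\big[\|g\|^2\langle v,g\rangle^2\big].$$
The last expectation equals $(k+2)\|v\|^2$, which proves the first claim. Taking traces gives $\mathbb E\langle x,g\rangle\ge(1-\eta)k$, so $\mathbb E\|x\|^2\ge(1-\eta)^2k$. As $\operatorname{Var}\|x\|\le1$, we have $\mathbb E\|x\|\ge(1-\eta)\sqrt k-1$. Concentration proves the second claim. ∎

### 3.2 Computing All Columns

We may assume $K\le n$. Fix a sufficiently large absolute constant $d_0$, and set
$$L=\sqrt{2\ln K}+20,\qquad\varepsilon=\frac1L,\qquad\rho_k=(1+\varepsilon)\Big(\frac kd\Big)^{1-4\varepsilon},\qquad t_k=\sqrt{2\ln\frac{92K}{\varepsilon\rho_k}}.$$
Let $k_0=d$ if $d\le d_0e^L$, and $k_0=\lceil d^{1/4}\rceil$ otherwise.

> **Algorithm 1.**
>
> **Initialization:** compute $Y$, $b_0$ and the $z_i$ as in (5). Set $E_d=b_0^\perp$.
>
> 1. **For** $k=d,d-1,\dots,k_0+1$:
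>    - (i) Let $P_k$ be the projector onto $E_k$. If $\max_i\|P_kz_i\|^2>\rho_k$, stop with failure.
>    - (ii) Draw a standard Gaussian $g\in E_k$. Compute $\hat x\in E_k$ within distance $k^{-2}$ of the solution of (9) for the vectors $P_kz_i/\sqrt{\rho_k}$ and the level $t_k$.
>    - (iii) If $\|\hat x\|<(1-3\varepsilon)\sqrt k$, stop with failure. Otherwise set $b_k=\hat x/\|\hat x\|$ and $E_{k-1}=E_k\cap b_k^\perp$.
> 2. Let $b_1,\dots,b_{k_0}$ be a uniformly random orthonormal basis of $E_{k_0}$.
> 3. Compute $\tau$ as in Lemma 1. If $\|\tau\|>\kappa-2$, stop with failure.
>
> **Output:** $U=YQ$, with $Q$ given by (7).

Step (ii) minimizes an explicit strongly convex function. Its barrier terms vanish on the unit ball, and its minimizer has norm at most $\|g\|$. The ellipsoid method therefore performs this step in polynomial time.

### 3.3 Global Guarantee

**Theorem 2.** *Assume (6). With probability at least $1/2$, the loop of Algorithm 1 finishes and $\|\tau\|\le\sqrt{2\ln K}+C$. Moreover, for any orthonormal basis $v_1,\dots,v_r$ fixed before the run,*
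$$\mathbb E\Big[\mathbb 1\{\text{the loop finishes}\}\sum_{j=1}^d\max_l\langle v_l,b_j\rangle^2\Big]\le k_0+C\ln^2r. \tag{12}$$

*Proof.* Suppose first that $d\le d_0e^L$. The loop is empty and (12) is trivial. Let $u^2=2\ln(4Kd^2)\ge2$. The spherical cap bound [21] gives, for $z_i\ne0$,
$$\Pr\big(|\langle z_i,b_j\rangle|>u/\sqrt d\big)\le2e^{-u^2/(2\|z_i\|^2)}\le2\|z_i\|^2e^{-u^2/2}.$$
Since $\sum_i\|z_i\|^2\le Kd$, a union bound shows that $\|\tau\|\le u$ with probability at least $1/2$. Finally, $u^2\le L^2+4L+C$, so $u\le L+C$.

Now suppose $d>d_0e^L$. Then $\varepsilon\ge1/\ln d$ and $K\le e^{\ln^2d}$. Every step has $k>d^{1/4}$. Since $\rho_k\ge k/d$,
$$t_k+2\le\sqrt{2\ln K+2\ln(92L)}+2+\sqrt{2\ln(d/k)}\le L+\sqrt{2\ln(d/k)}. \tag{13}$$

*One step.* Condition on the past, and suppose that test (i) passes. The vectors $P_kz_i/\sqrt{\rho_k}$ satisfy (6) with bound $K/\rho_k$, so Lemma 2 applies with $\eta=\varepsilon$. Put $\ell_{i,k}=\|P_kz_i\|^2$. Let $\delta_i=\langle z_i,b_k\rangle^2$ if test (iii) passes, and $\delta_i=0$ otherwise. The barrier guarantees
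$$\delta_i\le\frac{\rho_k(t_k+2)^2}{(1-3\varepsilon)^2k}. \tag{14}$$
Let $x$ be the exact solution in (ii). If $\|x\|\ge(1-2\varepsilon)\sqrt k$, then test (iii) passes and $b_k$ is within $2k^{-2}$ of $x/\|x\|$. For large $d_0$, Lemma 2 therefore gives
$$\mathbb E\delta_i\ge\ell_{i,k}\Big(\frac{(1-\varepsilon)^2}{k+2}-\frac4{k^2}-e^{-(\varepsilon\sqrt k-1)^2/2}\Big)\ge\frac{1-3\varepsilon}{k}\,\ell_{i,k}. \tag{15}$$

*The tests rarely fail.* Let $M_{i,k}=\ell_{i,k}/\rho_k$. Update it by $\ell_{i,k-1}=\ell_{i,k}-\delta_i$ whenever (ii) is executed, and keep it constant after the algorithm stops. Since $\varepsilon k\ge1$,
$$\frac{\rho_{k-1}}{\rho_k}\ge1-\frac{1-4\varepsilon}{k-1}\ge1-\frac{1-3\varepsilon}k.$$
By (15), $M_{i,k}$ is a supermartingale as $k$ decreases. It starts at or below $1/(1+\varepsilon)\le1-\varepsilon/2$. By (13) and (14), its increments are at most $C\ln^2d/k$ in absolute value. Azuma's inequality bounds the probability that it ever exceeds $1$ by $\exp(-cd^{1/4}/\ln^6d)$.

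An index with $\|z_i\|^2\le1/d$ never has $M_{i,k}>1$, and there are at most $Kd^2\le d^2e^{\ln^2d}$ other indices. We take a union bound over these indices and over the failures of test (iii). For large $d_0$, with probability at least $1/2$, the loop finishes and $\max_i\ell_{i,k_0}\le\rho_{k_0}$.

*The size of $\tau$.* On this event, $\sum_{j\le k_0}\tau_j^2\le k_0\rho_{k_0}\le2k_0(k_0/d)^{4/5}\le1$. For the other vectors, use (13) and (14) and compare the sum with the integral of a decreasing function:
$$\sum_{k>k_0}\tau_k^2\le\frac{1+\varepsilon}{(1-3\varepsilon)^2}\int_0^1s^{-4\varepsilon}\Big(L+\sqrt{2\ln(1/s)}\Big)^2ds\le\frac{1+\varepsilon}{(1-3\varepsilon)^2}\Big(\frac{L+\sqrt2}{1-4\varepsilon}\Big)^2.$$
The last step is Minkowski's inequality. Since $\varepsilon=1/L$, we conclude that $\|\tau\|\le L+C$.

*Proof of (12).* Given the past, each $\langle v_l,x(g)\rangle$ is odd and 1-Lipschitz. By (4), $\mathbb E\max_l\langle v_l,x\rangle^2\le C\ln r$. Because of test (iii), step $k$ contributes at most $C\ln r/k$ to (12). Each of the last $k_0$ vectors contributes at most $1$. ∎

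*Proof of Theorem 1(a).* Take the constant in Theorem 1 to exceed that of Theorem 2 by at least $2$. Step 3 then passes with probability at least $1/2$. By Lemma 1, $U\ge0$ and $UU^T=X$. ∎

**Remark 1.** The guarantee extends to noisy data. Let $X_r$ be a best PSD approximation of rank at most $r$ to a symmetric matrix $X$. If $X_r$ satisfies the hypothesis of Theorem 1(a), its factor $U$, padded with zero columns if needed, is a global minimizer of (2). If $X_r$ is also a best unconstrained rank-$r$ approximation, as it is for PSD $X$, then $(U,U)$ is a global minimizer of (3) for every $\lambda\ge0$.

## 4 Recovery on Synthetic Data

Let the entries of $U^\star\in\mathbb R^{n\times r}$ be independent copies of a fixed nonnegative sub-Gaussian variable, scaled to have variance $1$. Let $\kappa>0$ be its mean. Put $X=U^\star U^{\star T}$, and let $r\to\infty$ with $n/r\to\alpha>1$. "With high probability" means with probability tending to one.

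With high probability $U^\star$ has full column rank. Every exact solution of (2) is then $U=U^\star O$ for a unique orthogonal $O$. Define its *overlap* by
$$\operatorname{ov}(U)=\frac1r\sum_{j=1}^r\max_lO_{lj}^2\ \in[1/r,1].$$
The overlap equals $1$ exactly when $U$ is a column permutation of $U^\star$.

**Theorem 3.** *There is an absolute constant $C$ with the following properties.*

*(a) If $\kappa\ge\sqrt{2\ln\alpha}+C$, then with high probability Algorithm 1, repeated until it succeeds, returns an exact solution. Its overlap tends to $0$ in probability.*

*(b) If $\kappa\le\sqrt{2\ln\alpha}-C$, there is $\delta>0$ such that, with high probability, every exact solution has overlap at least $\delta$.*

*(c) Suppose the support of the entry distribution is unbounded and contains $0$. For every $\delta>0$ and all sufficiently large $\alpha$, with high probability every exact solution has overlap at least $1-\delta$.*

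We use two known facts, here and in Section 5. In both, $m\to\infty$ and $n/m\to\alpha>1$.

**(F1)** An $n\times m$ matrix with i.i.d. centered entries of variance $\sigma^2$ and finite fourth moment has norm $(\sigma(1+\sqrt\alpha)+o(1))\sqrt m$ with high probability [22].

**(F2)** Draw $n$ independent points from any distribution on $\mathbb R^m$. With high probability, every open half-space of probability at least
$$p(\alpha)=4\alpha^{-1}\log_2(2e\alpha)$$
contains one of the points. Indeed, the failure probability at level $p$ is at most $2(2en/(m+1))^{m+1}2^{-pn/2}$ [23].

*Proof of Theorem 3.* (a) Let $y_i$ be the rows of $U^\star$, let $\bar y$ be their mean, and let $P$ project onto $\bar y^\perp$. With high probability, uniformly in $i$,
$$\|Py_i\|^2\le\|y_i-\bar y\|^2=(1+o(1))r,\qquad\|y_i\|^2=(\kappa^2+1+o(1))r.$$
Since $\mu_i=\langle y_i,\bar y\rangle/\|\bar y\|\ge0$, this gives $\mu_i\ge(\kappa-o(1))\sqrt r$. By (F1),
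$$\|U^\star P\|\le\|U^\star-\mathbf 1\bar y^T\|\le\|U^\star-\kappa\mathbf 1\mathbf 1^T\|\le(1+\sqrt\alpha+o(1))\sqrt r.$$
Hence $X\in\mathcal X(\kappa-1,4\alpha)$, and Theorem 1(a) applies.

The factor $Y$ used by the algorithm satisfies $U^\star=Y[v_1,\dots,v_r]$ for an orthonormal basis fixed before the run. The entries of $O$ are the numbers $\langle v_l,q_j\rangle$. By (7), $\sum_{j\ge1}\|q_j-b_j\|^2\le4$. Thus (12) bounds the expected overlap, conditional on success, by $O(r^{-3/4})$.

(b) Let $y$ be an independent row. By (F2), with high probability every $q$ with $U^\star q\ge0$ satisfies
$$\Pr(\langle y,q\rangle<0)<p(\alpha). \tag{16}$$
Let $o_j$ be the columns of $O$, and put $h_j=\langle\mathbf 1,o_j\rangle$. Then $\sum_jh_j^2=r$, so at least a fraction $1-\kappa^2/(\kappa+1)^2$ of the columns have $\kappa h_j\le\kappa+1$. For these, the Berry–Esseen theorem gives
$$\Pr(\langle y,o_j\rangle<0)\ge\Phi(-\kappa-1)-C\beta\|o_j\|_\infty,$$
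where $\beta$ is the third absolute central moment of an entry. If the constant in the theorem is large enough, then $p(\alpha)\le\Phi(-\kappa-1)/2$. So (16) bounds $\|o_j\|_\infty$ below by a positive constant for these columns.

(c) We claim that there is $p>0$ with the following property in every dimension. If a unit vector $q$ has $\Pr(\langle y,q\rangle<0)\le p$ and $\langle\mathbf 1,q\rangle^2\le2$, then $\langle\mathbf 1,q\rangle^2\|q\|_\infty^2\ge1-\delta$.

Otherwise, take counterexamples with $p\to0$ and order their coordinates by decreasing magnitude. Along a subsequence, $q_l\to a_l$ for each $l$ and $\langle\mathbf 1,q\rangle\to h$. By Lindeberg's theorem, $\langle y,q\rangle$ converges in distribution to
$$\kappa h+\sum_la_l(\zeta_l-\kappa)+\sqrt{1-\|a\|^2}\,\gamma,$$
where the $\zeta_l$ are independent entries and $\gamma$ is an independent standard Gaussian. This limit is almost surely nonnegative, so $\|a\|=1$. Taking conditional expectations gives $\kappa h+\sum_{l\le k}a_l(\zeta_l-\kappa)\ge0$ for every $k$. Unbounded support forces $a_l\ge0$, and the support point $0$ forces $h\ge\sum_la_l$. Thus $ha_1\ge\sum_la_l^2=1$, a contradiction.

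Once $p(\alpha)\le p$, the claim, (16) and the inequality $1/u\ge2-u$ give $\|o_j\|_\infty^2\ge(1-\delta)(2-h_j^2)$. This also holds trivially when $h_j^2>2$. Averaging over $j$ finishes the proof. ∎

**Remark 2.** Part (a) shows that zero error on a synthetic benchmark need not indicate recovery. The experiments of [1] use absolute values of Gaussians, for which $\kappa\approx1.32$. Parts (b) and (c) apply to this distribution for large $n/r$. Our constant is too large for part (a) to apply to it, so the theorem does not classify the particular sizes tested in [1].

## 5 Proof of Theorem 1(b)

We first build a polytope of constant dimension that lies in the unit ball and touches the sphere only at the points $\pm e_l$. A trace identity then forces every column of a factorization to select one of these points. The selections will encode a truth assignment.

### 5.1 Basic Ingredients

We reduce from the following problem. A 3-CNF formula has $T$ variables, each clause has three distinct variables, and each variable occurs in exactly five clauses. For some absolute $\gamma_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\gamma_0$ of the clauses [24].

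We also use expanders [25]. For an absolute constant $D\ge2$ and every $S$, one can construct in polynomial time a connected loopless multigraph on $S$ vertices, of maximum degree at most $D$, such that any vectors $\phi_\nu$ with mean $\bar\phi$ satisfy
$$\sum_\nu\|\phi_\nu-\bar\phi\|^2\le C\sum_{\text{edges }\{\nu,\nu'\}}\|\phi_\nu-\phi_{\nu'}\|^2. \tag{17}$$

### 5.2 Supporting Results

**Lemma 3.** *Let $h$ be an integer at least as large as an absolute constant $h_0$, and put $\alpha=\lceil e^{(h+6)^2/2}\rceil$. For all large $m$ there are rational vectors $\xi_1,\dots,\xi_{\alpha m}\in[-1,1]^m$ with*
$$\|\xi_i\|^2\le\frac m{(h-1)^2},\qquad\sum_i\xi_i\xi_i^T\preceq\frac{4\alpha m}{(h-1)^2}I, \tag{18}$$
*such that $\max_i|\langle\xi_i,q\rangle|\le1$ implies $\|q\|\le1$, with equality only for $q\in\{\pm e_1,\dots,\pm e_m\}$.*

*Proof.* Let $f_0$ be clipping to $[-h,h]$. Let $f(y)$ be $f_0(y)$ rounded away from zero to a multiple of $1/h$. Draw the $\xi_i$ as independent copies of $\xi=(f(\gamma_l)/h)_{l\le m}$, where the $\gamma_l$ are independent standard Gaussians. The entries are symmetric and bounded, with standard deviation at most $(1+1/h)/h<1/(h-1)$. Hoeffding's inequality and (F1) give (18) with high probability.

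We claim that every unit vector $q$ other than the $\pm e_l$ satisfies
$$\Pr(\langle\xi,q\rangle>1)\ge e^{-(h+5)^2/2}. \tag{19}$$
By symmetry, assume $q_1\ge q_2\ge\dots\ge0$. Put $s=\sqrt{1-q_1^2}>0$ and $v_l=q_l/s$ for $l\ge2$. The independent events
$$\mathcal A=\{\gamma_1\ge hq_1\},\qquad\mathcal B=\Big\{\sum_{l\ge2}v_lf(\gamma_l)>hs\Big\}$$
together imply $\langle\xi,q\rangle>q_1^2+s^2=1$.

To bound $\Pr(\mathcal B)$, shift $\gamma_l$ by $a_l=(hs+3)v_l$ for $l\ge2$. Since $q_l\le1/\sqrt2$, we have $0\le a_l\le h/\sqrt2+3$. The function $f-f_0$ is odd and nonnegative on $[0,\infty)$. Hence, for large $h_0$,
$$\mathbb Ef(\gamma_l+a_l)\ge\mathbb Ef_0(\gamma_l+a_l)=\int_0^{a_l}\Pr(|\gamma_l+u|<h)\,du\ge a_l\Big(1-\frac1{h+3}\Big).$$
After the shift, the sum defining $\mathcal B$ has mean at least $hs+2$ and variance at most $(1+1/h)^2\le2$. By Chebyshev's inequality, $\mathcal B$ has shifted probability at least $1/2$. The shift has length $hs+3$, so the Neyman–Pearson lemma gives $\Pr(\mathcal B)\ge\Phi(-hs-3)$. Therefore
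$$\Pr(\mathcal A\cap\mathcal B)\ge\frac1{2\pi}\exp\Big(-\frac{(hq_1+1)^2+(hs+4)^2}2\Big)\ge e^{-(h+5)^2/2},$$
which proves (19).

For large $h_0$ we have $p(\alpha)\le e^{-(h+5)^2/2}$. By (F2), with high probability the polytope $\{q:\max_i|\langle\xi_i,q\rangle|\le1\}$ contains no unit vector other than the $\pm e_l$. It is convex and has $0$ in its interior. If it contained a point of norm greater than $1$, it would contain an open piece of the sphere. So it lies in the unit ball. ∎

**The instance.** Put $h=\max(\lceil\kappa\rceil+1,h_0)$. Fix a large $m$ and vectors $\xi_i$ as in Lemma 3. These depend only on $\kappa$ and are built into the reduction.

Represent each Boolean variable by four *signs*, and call it true when their product is $+1$. Place an expander on the $S=4T$ signs. Let $k$ be the least integer with $2^k>DS$, and put $r=m8^k$. We use $r-1$ coordinates:

- one coordinate $x_\nu$ for each sign $\nu$;
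- coordinates $y_{\mathsf e,1},\dots,y_{\mathsf e,m-1}$ for each edge $\mathsf e$;
- padding coordinates, to bring the total to $r-1$.

The matrix $A$ has three kinds of rows.

- *Gadget rows.* For each edge $\mathsf e$ and endpoint $\nu$, place all the vectors $\pm\xi_i$ on the coordinates $(x_\nu,y_{\mathsf e,1},\dots,y_{\mathsf e,m-1})$. These rows and coordinates form a *gadget*.
- *Clause rows.* For each clause and each pattern $s\in\{\pm1\}^{12}$ of its twelve signs that falsifies it, place $s/10$ on the corresponding coordinates $x_\nu$.
- *Padding rows.* For each padding coordinate $l$, include $\pm e_l/r$.

Set
$$Y=[\mathbf 1,\ A/\sqrt m],\qquad X=YY^T=\mathbf 1\mathbf 1^T+AA^T/m.$$
The matrix $X$ is rational and can be computed in polynomial time.

Negating all signs preserves every product of four, so the rows of $A$ come in opposite pairs. Hence $A^T\mathbf 1=0$, $\mu=\mathbf 1$ and $N=AA^T/m$. The $\xi_i$ span $\mathbb R^m$, so $Y$ has full column rank $r$. Each coordinate occurs in at most $D$ gadgets and in a bounded number of other rows. For large $m$, (18) therefore gives
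$$N_{ii}\le\kappa^{-2},\qquad\|N\|\le8D\alpha\kappa^{-2}+C/m\le9D\alpha\kappa^{-2}.$$
If the constant in Theorem 1 is large enough, then $9D\alpha\le e^{(\kappa+C)^2/2}\le K$. Thus $X\in\mathcal X(\kappa,K)$.

For a vector $p$ and a gadget $G$, let $p_G$ be the restriction of $p$ to the coordinates of $G$.

**Lemma 4.** *Let $Q$ and $Q'$ have columns $(w_j,\sqrt m\,p_j)$ and $(w_j',\sqrt m\,p_j')$, with $QQ'^T=I$. Suppose $YQ$ and $YQ'$ are nonnegative on the rows of a gadget $G$. Then $\|p_{j,G}\|\le w_j$ and $\|p'_{j,G}\|\le w_j'$. Whenever $w_jw_j'>0$, we have $p_{j,G}/w_j\in\{\pm e_1,\dots,\pm e_m\}$.*

*Proof.* Nonnegativity says that $|\langle\xi_i,p_{j,G}\rangle|\le w_j$ for all $i$. Lemma 3 gives $\|p_{j,G}\|\le w_j$, and likewise for $Q'$. From $QQ'^T=I$ we get
$$1=\sum_j\langle p_{j,G},p'_{j,G}\rangle\le\sum_jw_jw_j'=1.$$
So equality holds in every term, and the equality case of Lemma 3 applies. ∎

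### 5.3 Formal Proof of Theorem 1(b)

**Step 1: a satisfying assignment gives a symmetric factorization.** Label the variables by distinct nonzero elements $v\in\mathbb F_2^k$. Give the four signs of $v$ the characters $\chi_\nu$ of $\mathbb F_2^{3k}$ indexed by
$$(v,0,0),\quad(0,v,0),\quad(0,0,v),\quad(v,v,v).$$
All these characters are distinct and nontrivial, and the four belonging to $v$ have product $1$. Give the edges distinct nontrivial characters $\chi_{\mathsf e}$. Choose $\sigma_\nu\in\{\pm1\}$ encoding the satisfying assignment.

Index the $r$ columns by $(l,u)\in\{0,\dots,m-1\}\times\mathbb F_2^{3k}$, and define
$$x_\nu(l,u)=\mathbb 1\{l=0\}\,\sigma_\nu\chi_\nu(u),\qquad y_{\mathsf e,l'}(l,u)=\mathbb 1\{l=l'\}\,\chi_{\mathsf e}(u).$$
These functions, multiplied by $\sqrt{m/r}$, form an orthonormal system together with the constant $1/\sqrt r$. Use them as the corresponding rows of an orthogonal matrix $Q$, and complete $Q$ with rows for the padding coordinates.

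For a gadget or clause row $a$, the entry of $YQ$ in column $(l,u)$ is $(1+\langle a,(x,y)\rangle)/\sqrt r$. On each gadget, $(x,y)$ is a signed standard basis vector, so the gadget entries are nonnegative. For a clause row $s/10$, either $x=0$ or $x$ satisfies the clause. In the latter case $x\ne-s$ on the twelve coordinates, so $\langle s,x\rangle\ge-10$. Entries in padding rows are at least $1/\sqrt r-1/r$. Hence $U=YQ\ge0$ and $UU^T=X$.

**Step 2: a nonsymmetric factorization gives a satisfying assignment.** Suppose $X=UV^T$ with nonnegative $U,V\in\mathbb R^{n\times r}$. Since $X$ has rank $r$, we have $U=YQ$ and $V=YQ'$ with $QQ'^T=I$.

Fix a sign $\nu$. The diagonal entry of $QQ'^T$ at $x_\nu$ is $1$, so for some $j$ both $p_j$ and $p_j'$ have a nonzero $x_\nu$-coordinate. By Lemma 4, $w_jw_j'>0$, and $p_j/w_j$ is a signed standard basis vector on every gadget.

For this vector and any edge $\mathsf e$, the coordinate of either endpoint is nonzero exactly when all the $y_{\mathsf e,l}$ vanish. Since the graph is connected, all its $x$-coordinates are $\pm1$. If their pattern $s$ falsified a clause, the row $-s/10$ would give $U$ the negative entry $w_j(1-12/10)$. So the formula is satisfiable.

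**Step 3: an approximate symmetric factorization satisfies almost all clauses.** In this step, constants may depend on $\kappa$. Let $U\ge0$ have any number of columns $u_j$, and put $R=UU^T-X$.

For each sign $\nu$, choose a *home* gadget containing $x_\nu$. Choose a vector $\theta_\nu$, supported on its rows, such that $Y^T\theta_\nu$ is the standard basis vector of $x_\nu$. This is possible because the $\xi_i$ span $\mathbb R^m$ and occur with both signs. We use the same coefficients for every $\nu$. Define a *test* for each edge $\{\nu,\nu'\}$ and each clause $\mathsf c$:
$$F_{\nu\nu'}(u)=\big(|\langle\theta_\nu,u\rangle|-|\langle\theta_{\nu'},u\rangle|\big)^2,\qquad F_{\mathsf c}(u)=\sum_{s\text{ falsifying }\mathsf c}\max\Big(0,\min_{\nu\in\mathsf c}s_\nu\langle\theta_\nu,u\rangle\Big)^2.$$
Associate with each test a set $J$ of rows. For an edge, $J$ consists of its two gadgets and the two home gadgets. For a clause, it consists of the clause rows and the twelve home gadgets. Up to relabeling, there are finitely many pairs $(X_{JJ},F)$, and each row lies in a bounded number of the sets $J$.

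If $X_{JJ}=WW^T$ with $W\ge0$, then the test vanishes on every column of $W$. Indeed, after deleting its zero columns, the row submatrix $Y_J$ has full column rank. So $W=Y_JQ$ with $QQ^T=I$, and the proof of Lemma 4 applies with $Q'=Q$. Every nonzero column thus selects a signed standard basis vector on each gadget in $J$. As in Step 2, the endpoint coordinates of an edge then have equal magnitudes, and twelve nonzero coordinates of a clause cannot falsify it.

We claim that for every $\eta>0$ there is $M$ such that, for all tests and all $U\ge0$,
$$\sum_jF(u_j)\le\eta+M\|R_{JJ}\|_F. \tag{20}$$
The test $F$ is continuous and homogeneous of degree two. So the possible pairs $\big((UU^T)_{JJ},\sum_jF(u_j)\big)$ form the convex cone generated by
$$\{(uu^T,F(u)):u\in\mathbb R^J,\ u\ge0,\ \|u\|=1\}.$$
This set is compact and lies in the hyperplane where the trace is $1$, so the cone is closed. Also $\sum_jF(u_j)\le C(1+\|R_{JJ}\|_F)$. Counterexamples to (20) with $M\to\infty$ would therefore have $R_{JJ}\to0$. A limit point would be an exact factorization of $X_{JJ}$ with total test value at least $\eta$, which is impossible. This proves (20).

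Now suppose $\|R\|_F\le\epsilon_1\sqrt S$. By Cauchy–Schwarz, $\sum_J\|R_{JJ}\|_F\le C\epsilon_1S$. Put $\phi_{\nu j}=|\langle\theta_\nu,u_j\rangle|$, so that $\|\phi_\nu\|^2=1+\theta_\nu^TR\theta_\nu$. If $\epsilon_1$ is small enough in terms of $\eta$, then
$$\sum_{\text{tests }F}\ \sum_jF(u_j)\le C\eta S,\qquad\sum_\nu\|\phi_\nu\|^2\ge(1-\eta)S.$$
The edge tests and (17) give $\sum_\nu\|\phi_\nu-\bar\phi\|^2\le C\eta S$. Consequently $\|\bar\phi\|^2\ge1-C\eta$.

Each column $u_j$ defines an assignment through the signs of the numbers $\langle\theta_\nu,u_j\rangle$, with zero counted as positive. If this assignment violates $\mathsf c$, then $\min_{\nu\in\mathsf c}\phi_{\nu j}^2\le F_{\mathsf c}(u_j)$. In that case
$$\bar\phi_j^2\le2F_{\mathsf c}(u_j)+2\sum_{\nu\in\mathsf c}(\phi_{\nu j}-\bar\phi_j)^2.$$
Suppose every assignment violates at least a fraction $\gamma_0$ of the $5S/12$ clauses. Summing over the columns and their violated clauses gives
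$$\tfrac5{12}\gamma_0S(1-C\eta)\le C\eta S.$$
This fails for small $\eta$. For such formulas, every $U\ge0$ therefore has $\|R\|_F>\epsilon_1\sqrt S$.

Finally, $\|X-\mu\mu^T\|_F=\|A^TA\|_F/m\le C\sqrt S$. Indeed, the nonpadding block of $A^TA$ has order $O(S)$ and bounded norm, and the padding block is $2r^{-2}I$. We may thus take $\epsilon_0=\epsilon_1/C$. Step 1 gives the Yes case, and Steps 2 and 3 give the No case. ∎

## 6 Conclusion

On the classes $\mathcal X(\kappa,K)$, symmetric NMF passes from exact polynomial-time solvability to NP-hardness of approximation within a window of constant width around $\kappa=\sqrt{2\ln K}$. The exact split problem has the same threshold for every penalty parameter. On random data, this threshold also determines whether an exact fit must be correlated with the planted factor.

Two questions remain. We have not optimized the width of the window, and it would be useful to locate the transition for specific entry distributions. Our guarantee also concerns Algorithm 1 only. We do not know whether the alternating algorithms of [1], started at random, reach a global minimizer throughout the tractable region.
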